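# Whose Smoothness Constant? The Min-Max Rate of Local Computation with Rare High-Curvature Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded second-order heterogeneity explains why local steps can save communication. Under its usual mean-square form, the guarantees for local methods involve the smoothness $\hat H$ of the worst client, which can far exceed the smoothness $H$ of the average objective. Patel et al. [1] recently showed that constant-step SGD with replacement can pay for $\hat H$, and asked which heterogeneity assumptions avoid this cost. We show that under intermittent communication every randomized algorithm pays for it, even if its oracle returns derivatives of all orders. Unless clients make on the order of $\sqrt{\hat H/H}$ queries per round, no method improves on accelerated Mini-batch SGD by more than a factor of $\log^2M$, where $M$ is the number of clients. With a matching algorithm, this determines the min-max rate of the problem class of [1] up to that factor. For polynomially larger $M$, the lower bound persists when the Hessians are close in mean-square operator norm at every point, although that assumption removes $\hat H$ for quadratics.

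## 1 Introduction

Consider $M$ clients that jointly minimize a convex objective
$$F(x)=\frac1M\sum_{m=1}^M F_m(x).$$
In the intermittent communication (IC) setting [2], there are $R$ rounds, and each client makes $K$ gradient queries per round. Mini-batch SGD makes all of a round's queries at one point, so its rate involves only the smoothness $H$ of $F$. Local methods move between queries. They can be faster when the client Hessians are within $\tau\ll H$ of $\nabla^2F$ in mean square. For Local SGD, Patel et al. [1] prove the rate
$$\frac{\hat HB^2}{KR}+\frac{\sigma B}{\sqrt{KR}}+\frac{\tau B^2+\zeta_\star B}{\sqrt R}.\tag{1}$$
Here $\hat H$ is the smoothness of the *worst client*, and the other parameters are defined in Section 2.

Section 5 of [1] observes that a mean-square condition allows rare directions of curvature $\hat H\cong\sqrt M\tau$. With many clients, the first term of (1) can therefore erase the advantage over Mini-batch SGD.

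One might hope to replace $\hat H$ by $H$. At any fixed point and in any fixed direction, almost every client has nearly the curvature of $F$. An algorithm could clip its steps, discard stiff clients, or aggregate robustly. We show that no such device works in general. A client's later queries depend on its own earlier answers, and this dependence can steer *every* client into its own rare directions.

### 1.1 Our Contributions

Our main result (Theorem 2) is a lower bound of order
$$\frac{B^2}{R^2}\min\left\{\frac{\hat H}{K^2},\ \frac{H}{\log^2M}\right\}$$
for all randomized IC algorithms. It holds for every feasible $\hat H$ and for arbitrarily small $\zeta_\star>0$. Together with an upper bound (Theorem 1) and the known noise terms [3], it gives the min-max rate in all parameters, up to $\log^2M$ (Corollary 4).

We then ask which stronger assumption removes $\hat H$. The natural candidate is the pointwise operator-norm condition of [1, Remark 1], which suffices for quadratics. Theorem 3 shows that it fails for general convex objectives.

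The situation is different when a fresh client is sampled at every step. There, the original assumption already gives a rate free of $\hat H$ (Proposition 5).

| Heterogeneity condition | Result | Error, divided by $B^2/R^2$ |
|---|---|---|
| Directional | [3, 4] (lower bounds) | $\tau+H/K^2$ |
| Directional | [7] or accelerated Mini-batch SGD (upper bound) | $\tau+\min\{H,\hat H/K^2\}$ |
| Directional | **Theorem 2** (lower bound) | $\tau+\min\{H/\log^2M,\hat H/K^2\}$ |
| Pointwise, many clients | **Theorem 3** (lower bound) | $\tau+\min\{H/\log^2M,\hat H/K^2\}$ |
| Clientwise | [6] (upper bound) | $\tau+H/K^2$ |

*Table 1: Noiseless rates for $\tau\le H$. Section 2.2 defines the three conditions.*

### 1.2 Related Work

Woodworth et al. [3] determined the min-max IC rate for identical clients, also up to $\log^2M$. Arjevani and Shamir [4] proved the $\tau$-dependent round lower bound for a structured class of algorithms. Neither bound distinguishes $\hat H$ from $H$.

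Algorithms that exploit similar Hessians go back to DANE [5]. Kovalev et al. [6] achieve optimal communication and local work when a designated client is uniformly close to $F$. Under the mean-square condition [8], the closest result to ours is Acc-S-DANE [7]. It reaches error $\epsilon$ in $O(B\sqrt{\tau/\epsilon})$ rounds with $O(\sqrt{\hat H/\tau})$ local queries per round. Theorem 2 shows that this local cost is necessary when $\tau\ll H/\log^2M$.

The lower bounds of Lin et al. [9] and Wang [10] use the same condition. They concern partial participation and allow exact local proximal steps. Tovmasyan et al. [11] give bounds specific to SCAFFOLD. To our knowledge, no earlier algorithm-independent lower bound separates the two smoothness constants under full participation.

Our proof uses Nesterov's chain [12], and the random rotations and flat regions of [2, 13, 14]. It also uses the classical fact that a compactly supported function can be almost band-limited [15].

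## 2 Setting and Preliminaries

**Notation.** We write $\mathbb E_m$ for the average over clients. The symbols $\lesssim,\gtrsim,\cong$ hide numerical constants. Matrix norms are operator norms, and $M\ge2$ throughout.

### 2.1 The Problem Class and the Algorithms

Following [1, Section 5], the class $\mathcal P^{H,\hat H,B,\sigma}_{\zeta_\star,\tau}$ consists of the instances with these properties:

- Each $F_m$ is convex and $\hat H$-smooth, and $F$ is $H$-smooth.
- $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$ and $\mathbb E_m\|\nabla F_m(x^\star)\|^2\le\zeta_\star^2$.
- For all $x,y$,
$$\mathbb E_m\|\nabla(F_m-F)(x)-\nabla(F_m-F)(y)\|^2\le\tau^2\|x-y\|^2.\tag{2}$$
- Client $m$ has an unbiased oracle for $\nabla F_m$, with fresh randomness at each call and variance at most $\sigma^2$. As in [3], any such oracle is allowed.

Convexity makes each client $MH$-smooth, and (2) makes it $(H+\sqrt M\tau)$-smooth. We may therefore assume
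$$H\le\hat H\le\min\{MH,\ H+\sqrt M\tau\}.\tag{3}$$

In an *IC algorithm*, each query of a client is a measurable function of a shared random seed, all answers from earlier rounds, and that client's earlier answers in the current round. The output $\hat x$ may depend on the seed and all answers. Messages, memory and query norms are unrestricted.

The *min-max error* is the best achievable worst-case value of $\mathbb EF(\hat x)-F(x^\star)$, with a supremum over the dimension.

### 2.2 A Hierarchy of Second-order Conditions

Let $\Delta_m=\nabla^2(F_m-F)$, and let $v$ range over unit vectors. Moving the client average outward gives three increasingly strong conditions:
$$\underbrace{\sup_{x,v}\mathbb E_m\|\Delta_m(x)v\|^2\le\tau^2}_{\text{directional}},\qquad \underbrace{\sup_x\mathbb E_m\|\Delta_m(x)\|^2\le\tau^2}_{\text{pointwise}},\qquad \underbrace{\mathbb E_m\sup_x\|\Delta_m(x)\|^2\le\tau^2}_{\text{clientwise}}.$$
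For $C^2$ objectives, the directional condition is equivalent to (2). The pointwise condition is that of [1, Remark 1].

**The clientwise condition removes $\hat H$.** Let $\sigma=0$ and $\tau\le H$. By Markov's inequality, with probability at least $3/4$ a random client has $\sup_x\|\Delta_m(x)\|\le2\tau$. Such a client is $3H$-smooth.

The method of [6] minimizes a convex sum $p+q$, where $p$ is $L_p$-smooth, $q$ is convex and $L_q$-smooth, and $L_p\le L_q$. After $T$ iterations its error is $O(L_pB^2/T^2)$. Each iteration uses $O(1)$ gradients of $p$ and $O(\sqrt{L_q/L_p})$ gradients of $q$.

Take $q=F_m$ and $L_p\cong\tau+H/K^2$. Once $R$ exceeds a constant, the error is $O((\tau+H/K^2)B^2/R^2)$ with probability at least $3/4$. For quadratics the pointwise and clientwise conditions coincide, so the pointwise condition gives the same rate.

## 3 An Upper Bound for the Class $\mathcal P^{H,\hat H,B,\sigma}_{\zeta_\star,\tau}$

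The algorithm runs in phases of two rounds. It combines the drift correction of [5] with accelerated stochastic steps [16], nested as in gradient sliding [17].

**Step 1: Estimate the drift.** Each client averages $K$ gradients at a common point. It then adds a linear term to its objective, so that its gradient there approximates $\nabla F$.

**Step 2: Work locally.** Each client takes $K$ accelerated steps on its corrected objective, with a proximal term.

**Step 3: Accelerate across phases.** The server averages the results and applies momentum.

**Theorem 1.** *For $R\ge2$, this algorithm satisfies*
$$\mathbb EF(\hat x)-F(x^\star)\lesssim \mathcal E_{\rm loc}:=\frac{\tau B^2}{R^2}+\frac{\hat HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}.$$

For $\sigma=0$ this is the rate of [7]. Appendix A gives a direct proof that includes noise.

## 4 New Lower Bounds and the Min-Max Rate

**Theorem 2.** *Let $K,R\ge1$ and $B,\tau,\zeta_\star>0$, and assume (3). In a sufficiently large dimension, for every IC algorithm there is an instance in $\mathcal P^{H,\hat H,B,0}_{\zeta_\star,\tau}$ with $C^\infty$ clients on which, with probability at least $9/10$,*
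$$F(\hat x)-F(x^\star)\gtrsim\frac{B^2}{R^2}\left(\min\{H,\tau\}+\min\left\{\frac{\hat H}{K^2},\frac{H}{\log^2M}\right\}\right).\tag{4}$$
*This holds even if each query returns the value and all derivatives of $F_m$.*

**A stiff ring with shared slow modes.** The instance is a chain of $R+1$ stages. In each stage, a client sees a ring of stiff springs, attached to the neighboring stages through two bumps on opposite sides. One query moves information by one site. A sufficiently long ring therefore cannot be crossed in one round.

All clients share the lowest $O(\log M)$ Fourier modes of the ring, and each has a private copy of the other modes. The bumps are almost band-limited, so they couple very weakly to the private modes. As a result, $F$ is smooth and (2) holds with small $\tau$.

The weak coupling still matters. In every vector that a client discovers, the private part exactly cancels the shared part on the far side of the ring.

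**Handling arbitrary queries.** Lower bounds for randomized algorithms usually flatten each link of the chain near zero. That would violate (2) here, because many clients would be flattened in different ways at the same point. We instead flatten near entire subspaces and average over many widely separated scales. At each point, and at all but a few scales, at most one client is treated differently from the rest.

### 4.1 The Pointwise Condition Does Not Remove $\hat H$

In the ring instance, every client is stiff in some direction at a typical point. We can instead make a client stiff only where it holds a large share of the total private energy. At any given point, few clients can do so.

**Theorem 3.** *Let $0<\tau\le H\le\hat H$, $\zeta_\star>0$, and $M\ge R\hat H^3/(H\tau^2)$. Then Theorem 2 holds with an instance that also satisfies*
$$\mathbb E_m\|\nabla^2F_m(x)-\nabla^2F(x)\|^2\le\tau^2\qquad\text{for every }x.$$

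By Section 2.2, this statement is false for quadratic instances. Among the three conditions, only the clientwise one removes $\hat H$ for all convex objectives.

**Example.** For $K\ge2$, take
$$\sigma=0,\qquad \tau=H/K,\qquad \zeta_\star=\tau B,\qquad \hat H=K^2H,\qquad M=RK^8.\tag{5}$$
With $H$ in place of $\hat H$, the bound (1) would be $O(HB^2/K)$. Theorem 3 shows that every algorithm has error $\gtrsim HB^2/(R^2\log^2(KR))$.

### 4.2 The Min-Max Rate

**Corollary 4.** *Assume (3), $R\ge2$ and $\tau,\zeta_\star>0$. Put $\mathcal E_{\rm stat}=\min\{\sigma B/\sqrt{MKR},\,HB^2\}$. The min-max error $\mathcal E$ over $\mathcal P^{H,\hat H,B,\sigma}_{\zeta_\star,\tau}$ satisfies*
$$\mathcal E_{\rm stat}+\min\left\{\frac{HB^2}{R^2\log^2M},\ \mathcal E_{\rm loc}\right\}\ \lesssim\ \mathcal E\ \lesssim\ \mathcal E_{\rm stat}+\min\left\{\frac{HB^2}{R^2},\ \mathcal E_{\rm loc}\right\}.$$
*Under the hypotheses of Theorem 3, the same bounds hold for the pointwise subclass.*

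*Proof.* For the upper bound, use the best of three algorithms:

- the algorithm of Theorem 1;
- accelerated Mini-batch SGD, with error $\lesssim HB^2/R^2+\sigma B/\sqrt{MKR}$ [16];
- the output $0$, with error at most $HB^2/2$.

For the lower bound, [3, Theorem 1] shows that on identical convex $H$-smooth clients, in high dimension, every IC algorithm has worst-case error
$$\gtrsim\mathcal E_{\rm stat}+\min\left\{\frac{HB^2}{R^2\log^2M},\frac{\sigma B}{\sqrt{KR}}\right\}.$$
Identical clients satisfy every heterogeneity condition. Combining this bound with (4) gives the claim. ∎

The two sides agree up to constants whenever $\mathcal E_{\rm loc}\le HB^2/(R^2\log^2M)$.

## 5 SGD with Replacement without the Worst-Client Smoothness

Fresh-sample SGD draws a new uniform client at each step. The client is then independent of the query point, so the mechanism of Section 4 cannot operate. The self-bounding argument of [1] gives the following bound.

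**Proposition 5.** *Let $\nu=\sigma+\zeta_\star+\tau B$. Run $T$ steps of fresh-sample SGD from $0$, with step-size $\eta=\min\{1/(2H),\,B/(2\nu\sqrt T)\}$. The average iterate has expected error at most $4HB^2/T+4\nu B/\sqrt T$.*

*Proof.* Put $A_t=\mathbb E\|x_t-x^\star\|^2$ and $D_t=\mathbb EF(x_t)-F(x^\star)$. By (2), the sampled gradient has expected variance at most $\sigma^2+2\zeta_\star^2+2\tau^2A_t$. Convexity and $H$-smoothness of $F$ give
$$A_{t+1}\le A_t-\eta D_t+\eta^2(\sigma^2+2\zeta_\star^2+2\tau^2A_t).$$
If $A_t\le2B^2$, the last term is at most $4\eta^2\nu^2\le B^2/T$. By induction, $A_t\le2B^2$ for all $t\le T$. Summing gives $\eta\sum_{t<T}D_t\le2B^2$, and Jensen's inequality finishes the proof. ∎

This is consistent with the lower bound in [1, Section 5], which concerns at least $M$ steps. There, $\hat H/T\cong\sqrt M\tau/T\le\tau/\sqrt T$.

In example (5), fresh-sample SGD reaches error $O(HB^2/K)$ with $KR$ gradients in total. For large $K$, no IC algorithm matches this, although it uses $M$ times as many gradients.

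## 6 Discussion

A mean-square bound controls a client's curvature at points chosen independently of that client. Local computation breaks this independence, and the term $\hat HB^2/(K^2R^2)$ is the resulting cost.

Several questions remain open. We have not determined the exact logarithmic factor in Corollary 4. Theorem 3 needs more clients than Theorem 2, so the pointwise condition might help for intermediate $M$. Finally, our reduction needs $\zeta_\star>0$ and a very large, though finite, dimension. We have not obtained a version in polynomial dimension.

# Appendix

## A Proof of the Upper Bound

**The algorithm.** Set
$$T=\lfloor R/2\rfloor,\quad \mu=\max\Big\{2\tau,\frac{8\hat H}{K^2},\frac{\sigma T^{3/2}}{B\sqrt K}\Big\},\quad a_k=\frac{2k}{\mu K(K+1)},\quad A_k=\sum_{i\le k}a_i,\quad s_k=1+\mu A_k.$$
Then $A_K=1/\mu$, $\hat Ha_k^2/A_k\le1/2$, and $\sum_ka_k^2\le4/(\mu^2K)$.

Start from $x_0=v_0=0$. In phase $t$, put $\gamma_t=2/(t+1)$ and $c=(1-\gamma_t)x_{t-1}+\gamma_tv_{t-1}$. In the first round, client $m$ averages $K$ stochastic gradients at $c$ to obtain $\hat g_m$. Define
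$$G_m=F_m+\langle\mathbb E_{m'}\hat g_{m'}-\hat g_m,\ \cdot-c\rangle,\qquad\Psi=\tfrac\mu2\|\cdot-c\|^2.$$

In the second round, client $m$ starts from $y_0=z_0=c$. For $k=1,\dots,K$, it draws a stochastic gradient $g_k$ of $G_m$ at $q_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k$ and sets
$$z_k=\arg\min_z\Big\{a_k\langle g_k,z\rangle+a_k\Psi(z)+\tfrac{s_{k-1}}2\|z-z_{k-1}\|^2\Big\},\qquad y_k=\frac{A_{k-1}y_{k-1}+a_kz_k}{A_k}.$$
Let $y^m,z^m$ be its final iterates, with client averages $\bar y,\bar z$. The server sets $x_t=\bar y$ and $v_t=v_{t-1}+(\bar z-c)/\gamma_t$. The output is $x_T$.

**One client.** Condition on the earlier phases and fix $u$. Put $\Phi=G_m+\Psi$ and $e_k=g_k-\nabla G_m(q_k)$. Smoothness and convexity give
$$A_k\Phi(y_k)\le A_{k-1}\Phi(y_{k-1})+a_k\big[G_m(u)+\langle g_k-e_k,z_k-u\rangle+\Psi(z_k)\big]+\tfrac14\|z_k-z_{k-1}\|^2.$$
The problem defining $z_k$ is $s_k$-strongly convex, and $s_{k-1}\ge1$. Hence
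$$a_k\big[\langle g_k,z_k-u\rangle+\Psi(z_k)-\Psi(u)\big]\le\tfrac{s_{k-1}}2\|u-z_{k-1}\|^2-\tfrac{s_k}2\|u-z_k\|^2-\tfrac12\|z_k-z_{k-1}\|^2.$$
Since $\langle e_k,z_{k-1}-u\rangle$ has mean zero, Young's inequality gives
$$-a_k\mathbb E\langle e_k,z_k-u\rangle\le a_k^2\sigma^2+\tfrac14\mathbb E\|z_k-z_{k-1}\|^2.$$
Combine these three inequalities, sum over $k$, and multiply by $\mu$:
$$\mathbb E\big[G_m(y^m)+\Psi(y^m)-G_m(u)\big]\le\mu\big(\|u-c\|^2-\mathbb E\|u-z^m\|^2\big)+\frac{4\sigma^2}{\mu K}.\tag{6}$$

**Averaging over clients.** We have $\mathbb E_mG_m=F$, and
$$\nabla(G_m-F)(\bar y)=\nabla(F_m-F)(\bar y)-\nabla(F_m-F)(c)+\xi_m,$$
where the estimation errors satisfy $\mathbb E\,\mathbb E_m\|\xi_m\|^2\le\sigma^2/K$. Let $V=\mathbb E_m\|y^m-\bar y\|^2$. Convexity at $\bar y$ and (2) give
$$\mathbb E_mG_m(y^m)\ge F(\bar y)-\tau\|\bar y-c\|\sqrt V-\tfrac\mu4V-\tfrac1\mu\mathbb E_m\|\xi_m\|^2.$$
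Because $\mu\ge2\tau$, the quantity $\mathbb E_m\Psi(y^m)=\frac\mu2(V+\|\bar y-c\|^2)$ absorbs the two middle terms. Averaging (6) over clients therefore yields
$$\mathbb EF(\bar y)\le F(u)+\mu\big(\|u-c\|^2-\mathbb E\|u-\bar z\|^2\big)+\frac{5\sigma^2}{\mu K}.$$

**Summing over phases.** Choose $u=(1-\gamma_t)x_{t-1}+\gamma_tx^\star$. With $D_t=\mathbb EF(x_t)-F(x^\star)$ and $W_t=\mathbb E\|v_t-x^\star\|^2$, we get
$$D_t\le(1-\gamma_t)D_{t-1}+\mu\gamma_t^2(W_{t-1}-W_t)+\frac{5\sigma^2}{\mu K}.$$
Divide by $\gamma_t^2$ and telescope, using $\gamma_1=1$ and $(1-\gamma_t)/\gamma_t^2\le1/\gamma_{t-1}^2$. This gives
$$D_T\le\frac{4\mu B^2}{(T+1)^2}+\frac{5T\sigma^2}{\mu K}.$$
The choice of $\mu$ proves Theorem 1. ∎

## B From One Stage to a Lower Bound for All Algorithms

### B.1 Stages

For a tuple $A=(A_1,\dots,A_M)$ of symmetric matrices with mean $\bar A$, define the seminorms
$$\operatorname{avg}(A)=\|\bar A\|,\qquad\operatorname{dir}(A)=\|\mathbb E_m(A_m-\bar A)^2\|^{1/2},\qquad\operatorname{op}(A)=(\mathbb E_m\|A_m-\bar A\|^2)^{1/2}.$$
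We have $\operatorname{dir}\le\operatorname{op}$. Applied to the client Hessians, the three seminorms measure the smoothness of $F$, directional heterogeneity, and pointwise heterogeneity.

Let $W$ be a Euclidean space with a distinguished unit vector $o$. Write the points of $V=\mathbb R\oplus W$ as $v=(a,w)$. We call $a$ the input and $b=\langle o,w\rangle$ the output.

**Definition.** A *stage of depth $K$* consists of convex $\hat h$-smooth functions $\phi_m:V\to[0,\infty)$ and subspaces $\{0\}=S_{m,0}\subseteq\dots\subseteq S_{m,K}\subseteq W$. Put $T_{m,j}=\mathbb R\oplus S_{m,j}$, and let $P_{m,j}$ be the orthogonal projection onto it. We require:

- **(S1)** $\nabla\phi_m(T_{m,j})\subseteq T_{m,j+1}$ for $0\le j<K$.
- **(S2)** $S_{m,K-1}\perp o$, and $S_{m,K-1}\cap S_{m',K-1}=\{0\}$ for $m\ne m'$.
- **(S3)** $\mathbb E_m\phi_m(a,w)\ge(a-b)^2/6$. Moreover, some $w^\star$ with $\langle o,w^\star\rangle=1$ and $\|w^\star\|^2\le2$ satisfies $\phi_m(a,aw^\star)=0$ for all $a$ and $m$.

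The stage *has parameters* $(\hat h,h,t,t')$ if, for almost every $v$, both tuples
$$(\nabla^2\phi_m(v))_m\qquad\text{and}\qquad(\nabla^2(\phi_m\circ P_{m,1})(v))_m\tag{7}$$
satisfy $\operatorname{avg}\le h$, $\operatorname{dir}\le t$ and $\operatorname{op}\le t'$.

Let $\mathcal C$ be the set of tuples of positive semidefinite matrices with
$$\max_m\|A_m\|\le\hat h,\qquad\operatorname{avg}\le h+\frac{\hat h}M,\qquad\operatorname{dir}\le t+\frac{\hat h}{\sqrt M},\qquad\operatorname{op}\le t'+\frac{\hat h}{\sqrt M}.\tag{8}$$
This set is compact and convex. It contains $0$ and, almost everywhere, the tuples (7).

Changing one entry of a tuple by a matrix of norm at most $\hat h$ changes $\operatorname{avg}$ by at most $\hat h/M$, and the other two seminorms by at most $\hat h/\sqrt M$. So a tuple from (7) stays in $\mathcal C$ when one entry is replaced by any matrix between $0$ and $\hat hI$.

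**Proposition 6.** *Fix a stage of depth $K$, an integer $R\ge1$, and $B,\delta>0$. In a sufficiently large dimension, there is a random instance with convex $C^\infty$ clients such that:*

1. *At every point, the Hessians obey the four bounds (8), multiplied by $2$, $2$, $2$ and $2\sqrt{R+1}$ respectively, and then increased by $\delta$.*
2. *The minimizer satisfies $\|x^\star\|\le B$ and $\mathbb E_m\|\nabla F_m(x^\star)\|^2\le\delta^2$.*
3. *Every IC algorithm has error at least $B^2/(50(R+1)^2)$ with probability at least $9/10$, even if queries return all derivatives.*

*If the functions and subspaces of the stage do not depend on $m$, the clients are identical.*

### B.2 Flattening without Losing Similarity

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

**Lemma 7.** *For every stage and every $\epsilon>0$, there are $\rho\in(0,\epsilon)$ and $C^\infty$ functions $\tilde\phi_m$ such that:*

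- *(a) $|\tilde\phi_m-\phi_m|\le\epsilon$ and $\|\nabla\tilde\phi_m-\nabla\phi_m\|\le\epsilon$ everywhere.*
- *(b) $\tilde\phi_m(v)=0$ if $\|v\|<\rho$. For $0\le j<K$, we have $\tilde\phi_m(v)=\tilde\phi_m(P_{m,j+1}v)$ if $\operatorname{dist}(v,T_{m,j})<\rho$.*
- *(c) For every $v$, some $A\in\mathcal C$ has $\max_m\|\nabla^2\tilde\phi_m(v)-A_m\|\le\epsilon$.*

*Proof.* In this proof, constants $C$ depend only on the stage.

**Step 1: A telescoping sum.** Put $T_{m,-1}=\{0\}$, and define
$$\psi_{m,-1}=0,\qquad\psi_{m,j}=\phi_m\circ P_{m,j+1}\quad(0\le j<K),\qquad\psi_{m,K}=\phi_m.$$
By (S3) and nonnegativity, $\phi_m$ and its gradient vanish at $0$. Together with (S1), this shows that $\psi_{m,i}$ and $\phi_m$ have the same value and gradient on $T_{m,j}$ whenever $i\ge j$.

For $-1\le j<K$, the function $q_{m,j}=\psi_{m,j+1}-\psi_{m,j}$ therefore vanishes on $T_{m,j}$, as does its gradient. That gradient is Lipschitz, so
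$$|q_{m,j}(v)|\le C\operatorname{dist}(v,T_{m,j})^2,\qquad\|\nabla q_{m,j}(v)\|\le C\operatorname{dist}(v,T_{m,j}).\tag{9}$$

**Step 2: Flattening at one scale.** Choose an orthonormal basis $\mathcal B_m$ of $V$ that contains a basis of each $T_{m,j}$. For $r>0$, define
$$\omega_{m,j}(v)=1-\prod_{e\in\mathcal B_m,\ e\perp T_{m,j}}\chi(\langle e,v\rangle),\qquad\phi^r_m(v)=\sum_{j=-1}^{K-1}\omega_{m,j}(v/r)\,q_{m,j}(v).$$
The gate $\omega_{m,j}(v/r)$ is $0$ within distance $r$ of $T_{m,j}$. It is $1$ beyond distance $2r\sqrt{\dim V}$. Since $\sum_jq_{m,j}=\phi_m$, the product rule and (9) give
$$|\phi_m^r-\phi_m|\le Cr^2,\qquad\|\nabla\phi_m^r-\nabla\phi_m\|\le Cr,\qquad\|\nabla^2\phi_m^r\|\le C\ \text{ a.e.}\tag{10}$$

The function $\phi_m^r$ satisfies (b) with radius $r$. Indeed, suppose $\operatorname{dist}(v,T_{m,j})<r$. All gates with index $i\ge j$ vanish. For $i<j$, the gate depends only on $P_{m,j}v$, and $q_{m,i}$ depends only on $P_{m,j+1}v$.

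**Step 3: Most scales are good.** By (S2) and finite dimensionality, for $m\ne m'$,
$$\|w\|\le C\big(\operatorname{dist}(v,T_{m,K-1})+\operatorname{dist}(v,T_{m',K-1})\big).\tag{11}$$
Take $\Lambda>\max\{2\sqrt{\dim V},\sqrt{2C}\}$, and set $r_i=\Lambda^{-3i}$ for $1\le i\le L$.

Fix $v$. Call $i$ *good* if none of the distances $\operatorname{dist}(v,T_{m,j})$, with $-1\le j<K$, lies in $[r_i/\Lambda,\Lambda r_i]$. These intervals are disjoint, so at most $M(K+1)$ indices are not good.

At a good index, every gate is identically $0$ or $1$ near $v$. Thus $\phi_m^{r_i}=\psi_{m,j(m)}$ near $v$. Here $j(m)$ is the least $j<K$ with $\operatorname{dist}(v,T_{m,j})<r_i/\Lambda$, and $j(m)=K$ if there is none. There are two cases.

- Suppose $j(m)\le0$ for some $m$. Then all the $j(m)$ are equal, because $T_{m,-1}$ and $T_{m,0}$ do not depend on $m$. The Hessian tuple is $0$ or the second tuple in (7).
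- Otherwise $\|w\|>\Lambda r_i$. By (11), at most one client has $j(m)<K$. The Hessian tuple is the first tuple in (7), with at most one entry replaced by a matrix between $0$ and $\hat hI$.

For almost every $v$, each good index therefore gives a tuple in $\mathcal C$.

**Step 4: Averaging.** Consider $L^{-1}\sum_i\phi_m^{r_i}$. By (10) and convexity of $\mathcal C$, its Hessian tuple is almost everywhere within $CM(K+1)/L$ of $\mathcal C$. It satisfies (b) with radius $r_L$.

Let $\tilde\phi_m$ be its convolution with a smooth symmetric probability density supported in the ball of radius $r_L/2$. Convolution preserves (b) with $\rho=r_L/2$. It also averages Hessians, so the Hessian bound now holds everywhere. Taking $L$ and $\Lambda$ large gives (a), (c) and $\rho<\epsilon$. ∎

### B.3 Proof of Proposition 6

**The instance.** Let $N=R+1$ and $b_0=B/\sqrt{8N}$. For $u=(w_1,\dots,w_N)\in W^N$, put $b_r=\langle o,w_r\rangle$ and
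$$G_m(u)=\sum_{r=1}^N\phi_m(b_{r-1},w_r),\qquad G=\mathbb E_mG_m.$$
By (S3), $G$ vanishes at $u^\star=b_0(w^\star,\dots,w^\star)$, and $\|u^\star\|\le B/2$. By (S3) and Cauchy–Schwarz,
$$G(u)\ge\frac{(b_0-b_N)^2}{6N}.\tag{12}$$

Apply Lemma 7 with accuracy $\epsilon^2$, and define $\tilde G_m$ from $\tilde\phi_m$ in the same way. Let $U:W^N\to\mathbb R^d$ be a uniformly random linear isometry, and set
$$F_m(x)=\Omega(x)\,\tilde G_m(U^\top x)+\frac\epsilon2\|x\|^2,\qquad\Omega(x)=\chi\big(\epsilon^2\ln(1+\|x\|^2)\big).$$
The factor $\Omega$ equals $1$ for $\|x\|\le1/\epsilon$. It vanishes for $\|x\|\ge D$, where $D$ does not depend on $d$. If the stage does not depend on $m$, we choose equal bases $\mathcal B_m$, and the clients coincide.

Below, $O(\cdot)$ hides constants independent of $\epsilon$, $d$ and $x$. We first take $\epsilon$ small and then take $d$ large.

**Hessians.** We have
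$$\|\nabla\Omega\|=O\Big(\frac{\epsilon^2}{1+\|x\|}\Big),\qquad\|\nabla^2\Omega\|=O\Big(\frac{\epsilon^2}{(1+\|x\|)^2}\Big).$$
The function $\tilde G_m$ grows at most quadratically, and its gradient at most linearly. Let $\Gamma$ be the linear part of the map $u\mapsto(b_{r-1},w_r)_{r\le N}$, so that $\|\Gamma\|^2\le2$. Lemma 7(c) gives tuples $A^1,\dots,A^N\in\mathcal C$ with
$$\nabla^2F_m(x)=\Omega(x)\,U\Gamma^\top\Big(\bigoplus_{r=1}^NA^r_m\Big)\Gamma U^\top+\epsilon I+O(\epsilon^2).$$
For small $\epsilon$, this is positive definite.

For a direct sum, each of the first three quantities in (8) is the maximum over the blocks. The last is at most $\sqrt N$ times that maximum. The common factors outside the direct sum cost a factor of at most $2$. This proves item 1.

**The minimizer.** We have $F(x)\ge\frac\epsilon2\|x\|^2-N\epsilon^2$ everywhere, and $F(Uu^\star)\le\epsilon B^2/8+N\epsilon^2$. Hence
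$$\|x^\star\|^2\le B^2/4+4N\epsilon\le B^2,\qquad F(x^\star)=O(\epsilon),\qquad G(U^\top x^\star)=O(\epsilon).$$
Each $G_m$ is nonnegative and $2\hat h$-smooth, so $\|\nabla G_m\|^2\le4\hat hG_m$. With Lemma 7(a), this gives $\mathbb E_m\|\nabla F_m(x^\star)\|^2=O(\epsilon)$, proving item 2.

**One stage per round.** Define the subspaces
$$Y_{r,m,j}=W^{r-1}\oplus S_{m,j}\oplus\{0\}\subseteq W^N.$$
We claim that, for $1\le j\le K$,
$$\operatorname{dist}(u,Y_{r,m,j-1})<\rho\quad\Longrightarrow\quad\tilde G_m(u)=\tilde G_m(P_{Y_{r,m,j}}u).\tag{13}$$
The projection does not affect the stages before $r$. It leaves the value of stage $r$ unchanged by Lemma 7(b). Since $o\perp S_{m,j-1}$, every later stage has an argument of norm less than $\rho$, both before and after projection. Those stages contribute zero, which proves (13).

Now consider a simulated run of the algorithm. In it, the $j$-th query of client $m$ in round $r$ is answered using the function
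$$\Omega(x)\,\tilde G_m(P_{Y_{r,m,j}}U^\top x)+\tfrac\epsilon2\|x\|^2.$$
By induction, that query $x$ depends only on the seed and the restriction of $U$ to $Y=Y_{r,m,j-1}$. The same holds for the output, with $Y=W^R\oplus\{0\}$.

Given the seed and $U|_Y$, the restriction $U|_{Y^\perp}$ is a uniform isometry into $(UY)^\perp$. With $n_0=N\dim W$, Markov's inequality gives
$$\Pr\big(\|x\|\le D\ \text{ and }\ \operatorname{dist}(U^\top x,Y)\ge\rho\big)\le\frac{n_0D^2}{(d-n_0)\rho^2}.$$
For large $d$, with probability at least $9/10$, none of these $MKR+1$ events occurs.

In that case, each simulated function agrees with $F_m$ on a neighborhood of its query. This follows from (13) if $\|x\|\le D$, and from $\Omega=0$ otherwise. All answers are then correct, so the simulated and real runs coincide.

**The output.** Work on the same event. If $\|\hat x\|>1/\epsilon$, then $F(\hat x)\ge1/(2\epsilon)-N\epsilon^2$. Otherwise $|b_N|<\rho$ at $U^\top\hat x$, and (12) gives $F(\hat x)\ge B^2/(48N^2)-O(\epsilon)$. Since $F(x^\star)=O(\epsilon)$, item 3 follows for small $\epsilon$. ∎

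## C Proofs of the Lower Bounds

### C.1 The Ring Stage

Let $k=\lceil\log_2M\rceil$. Let $p\ge8$ be an integer with $kp\ge K$, and put $n=4kp$.

**Lemma 8.** *There is a stage of depth $K$ with*
$$\hat h\lesssim n^2,\qquad h\lesssim k^2+n^2/M,\qquad t\lesssim n^2/\sqrt M.$$

*Proof.* **The ring.** On $E=\mathbb R^{\mathbb Z_n}$, define the Laplacian $\mathcal L$ by
$$\langle\xi,\mathcal L\xi\rangle=\sum_i(\xi_i-\xi_{i+1})^2.$$
Its eigenvalue at frequency $l$, for $|l|\le n/2$, is $4\sin^2(\pi l/n)$. Let $E_{\rm lo}$ be the subspace of frequencies $|l|<4k$, and let $E_{\rm hi}$ be its orthogonal complement. Then $\|n^2\mathcal L\|\le4n^2$, and the restriction of $n^2\mathcal L$ to $E_{\rm lo}$ has norm $\lesssim k^2$.

**The bumps.** Let $\nu\in E$ be the law of a sum of $k$ independent uniform elements of $\{0,\dots,p-1\}$. Put $\alpha=\sqrt n\,\nu$, and let $\beta$ be its translate by $n/2$. Then
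$$\langle\alpha,\mathbf 1/\sqrt n\rangle=1,\qquad1\le\|\alpha\|^2\le n/p=4k.$$
At frequencies $4k\le|l|\le n/2$, convolution with one uniform law has a multiplier of modulus at most
$$\frac1{p|\sin(\pi l/n)|}\le\frac{2k}{|l|}\le\frac12.$$
One uniform law has Euclidean norm $p^{-1/2}$. Applying the multiplier bound to the other $k-1$ factors gives
$$\|\beta_{\rm hi}\|^2=\|\alpha_{\rm hi}\|^2\le16k\,4^{-k}\le16/M.\tag{14}$$

**The stage.** Let $W=E_{\rm lo}\oplus E_{\rm hi}^M\oplus\mathbb R$, with points $w=(y,z_1,\dots,z_M,b)$ and output $b$. Client $m$ sees the ring $\xi_m=y+z_m$, and its function is
$$\phi_m(a,w)=\tfrac12(a-\langle\alpha,\xi_m\rangle)^2+\tfrac{n^2}2\langle\xi_m,\mathcal L\xi_m\rangle+\tfrac12(\langle\beta,\xi_m\rangle-b)^2.$$
Let $\iota_m:E\to W$ be the isometry that puts $\xi_{\rm lo}$ in the slot $y$ and $\xi_{\rm hi}$ in the slot $z_m$. Define
$$\mathcal K_j=\operatorname{span}\{\alpha,\mathcal L\alpha,\dots,\mathcal L^{j-1}\alpha\},\qquad S_{m,j}=\iota_m\mathcal K_j.$$

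**Condition (S1).** The vector $\alpha$ is supported in $[0,kp-1]$. Each application of $\mathcal L$ extends a support by at most one site in each direction. Since $K\le kp$, every $\xi\in\mathcal K_K$ vanishes on $I=[2kp,3kp-1]$. This interval contains the support of $\beta$.

For $\xi\in\mathcal K_j$ with $j<K$, the $W$-component of $\nabla\phi_m(a,\iota_m\xi)$ is therefore
$$\iota_m\big((\langle\alpha,\xi\rangle-a)\alpha+n^2\mathcal L\xi\big)\in S_{m,j+1}.$$

**Condition (S2).** The output $b$ vanishes on $S_{m,K}$. A vector in $S_{m,K}\cap S_{m',K}$ has no private component, so it comes from some $\xi\in E_{\rm lo}\cap\mathcal K_K$. This $\xi$ is a trigonometric polynomial of degree less than $4k$ with at least $|I|=kp\ge8k$ distinct zeros. Hence $\xi=0$.

**Condition (S3).** By Cauchy–Schwarz, $(\xi_i-\xi_{i+n/2})^2\le n\langle\xi,\mathcal L\xi\rangle$ for every $i$. Thus
$$\langle\alpha-\beta,\xi\rangle^2=n\Big(\sum_i\nu_i(\xi_i-\xi_{i+n/2})\Big)^2\le n^2\langle\xi,\mathcal L\xi\rangle.$$
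So $2\phi_m$ is at least the sum of the squares of three numbers that add up to $a-b$. This gives $\phi_m\ge(a-b)^2/6$. The second requirement holds with $w^\star=(\mathbf 1/\sqrt n,0,\dots,0,1)$.

**Parameters of the first tuple in (7).** Write
$$\nabla^2\phi_m=A^0+Q_m+E_m.$$
Here $A^0$ is the common Hessian obtained by setting $z_m=0$, and $Q_m$ is $n^2\mathcal L$ acting on the slot $z_m$. The remainder $E_m$ comes from $\alpha_{\rm hi}$ and $\beta_{\rm hi}$. Using (14),
$$\|A^0\|\lesssim k^2,\qquad\|Q_m\|\le4n^2,\qquad\|E_m\|\lesssim\sqrt{k/M}.$$
The $Q_m$ act on mutually orthogonal subspaces. Hence $\operatorname{avg}(Q)\le4n^2/M$ and $\operatorname{dir}(Q)^2\le\|\mathbb E_mQ_m^2\|\le16n^4/M$. The claimed bounds follow for this tuple.

**Parameters of the second tuple in (7).** Use the orthonormal basis $(1,0)$, $(0,\iota_m\alpha/\|\alpha\|)$ of $T_{m,1}$. In this basis, the Hessian is a $2\times2$ matrix that does not depend on $m$. By (14), its norm is at most
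$$1+\|\alpha\|^2+\frac{n^2\langle\alpha,\mathcal L\alpha\rangle}{\|\alpha\|^2}\lesssim k^2+\frac{n^2}M.$$
Again by (14), the bases of different clients differ by $O(M^{-1/2})$. This tuple therefore has $\operatorname{avg}\lesssim k^2+n^2/M$ and $\operatorname{dir}\le\operatorname{op}\lesssim n^2/\sqrt M$. ∎

### C.2 Proof of Theorem 2

It suffices to prove each term of (4) separately. In each case, we apply Proposition 6 and multiply all objectives by a factor $s$. This gives error $\gtrsim sB^2/R^2$. Taking $\delta$ small ensures the condition on $\zeta_\star$. Averaging over the random instance yields a fixed hard instance for the given algorithm.

**The second term, when $\hat H\ge2H$.** Here (3) gives $\hat H\le2\sqrt M\tau$. Use the ring stage with
$$p=\Big\lceil\max\big\{8,\ K/k,\ \sqrt{\hat H/H}\big\}\Big\rceil,\qquad s=c\hat H/n^2,\tag{15}$$
where $c$ is a small numerical constant. The scaled instance has:

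- client smoothness $\lesssim c\hat H$;
- average smoothness $\lesssim c(\hat H/p^2+\hat H/M)\lesssim cH$;
- directional heterogeneity $\lesssim c\hat H/\sqrt M\lesssim c\tau$.

It therefore belongs to the class. Since $n^2\lesssim K^2+k^2\hat H/H$, we have
$$s\gtrsim\min\{\hat H/K^2,\ H/\log^2M\}.$$

**The second term, when $\hat H<2H$.** Take $W=S_{m,1}=\mathbb R$ and $\phi_m=\frac12(a-b)^2$. This is a stage of depth $1$ with $\hat h=2$, and it produces identical clients. An algorithm with parameters $(K,R)$ is also an algorithm with parameters $(1,KR)$. Applying Proposition 6 with $KR$ rounds and $s=H/5$ gives error $\gtrsim\hat HB^2/(K^2R^2)$.

**The first term.** We use a variant of the alternating chain of [4]. Let $p_1,\dots,p_M$ be equally spaced points on the unit circle. For $w=(y,z,b)\in\mathbb R\oplus\mathbb R^2\oplus\mathbb R$, put
$$\phi_m=\tfrac12(a-y-\langle p_m,z\rangle)^2+\tfrac12(y-\langle p_m,z\rangle-b)^2,\qquad S_{m,j}=\mathbb R(1,p_m,0)\quad(j\ge1).$$
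The second square vanishes on $S_{m,j}$, which gives (S1). These lines are distinct and have $b=0$, which gives (S2). Since $\mathbb E_mp_m=0$, Jensen's inequality gives (S3) with $w^\star=(1,0,1)$.

Here $\hat h\le6$, so all client Hessians in Proposition 6 lie between $0$ and $13I$. Take $s=\min\{H,\tau\}/13$. The scaled instance lies in the class, and it also satisfies the pointwise condition. ∎

### C.3 Proof of Theorem 3

The last instance above gives the first term of (4). For the second term, we modify the ring stage.

**The modified stage.** Since $\mathcal L$ preserves $E_{\rm lo}$ and $E_{\rm hi}$, the private part of client $m$'s ring energy is
$$Z_m=\tfrac{n^2}2\langle z_m,\mathcal Lz_m\rangle.$$
Let $J=2\hat H/H\ge2$ and $Z=J^{-1}\sum_mZ_m$. Let $\theta$ be a random variable with a smooth density supported in $[1,2]$. In $\phi_m$, replace $Z_m$ by
$$\tilde Z_m=\mathbb E_\theta\max\{Z_m,\ \theta Z\}.$$
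This function is convex, because it is an average of maxima of convex functions.

**Smoothness.** If $z=(z_1,\dots,z_M)\ne0$, then $Z>0$, and $\tilde Z_m=Z\,g(r)$ with $r=Z_m/Z$ and $g(r)=\mathbb E\max\{r,\theta\}$. Differentiating twice,
$$\nabla^2\tilde Z_m=g'\,\nabla^2Z_m+(g-rg')\,\nabla^2Z+\frac{g''}Z(\nabla Z_m-r\nabla Z)(\nabla Z_m-r\nabla Z)^\top.$$
Here $0\le g'\le1$ and $0\le g-rg'\le2$. The function $g''$ is bounded and supported in $[1,2]$. Also $\|\nabla Z_m\|^2\le8n^2Z_m$ and $\|\nabla Z\|^2\le8n^2Z$. It follows that $\|\nabla^2\tilde Z_m\|\lesssim n^2$.

Since $\tilde Z_m$ is homogeneous of degree two in $z$, its gradient extends continuously to $z=0$. Thus $\hat h\lesssim n^2$ still holds.

**The stage conditions.** On $T_{m,K}$, only $z_m$ can be nonzero among the private slots. There $\theta Z\le2Z_m/J\le Z_m$, so $\tilde Z_m=Z_m$. Since $\tilde Z_m\ge Z_m$ everywhere, the two gradients also agree on $T_{m,K}$.

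Consequently (S1), (S2) and the second tuple in (7) are unchanged. Condition (S3) still holds, because $\tilde Z_m\ge Z_m$ with equality at $z=0$.

**Few clients are stiff at any point.** Fix a point with $z\ne0$. At most $J$ clients have $Z_m\ge Z$. Every other client has $\tilde Z_m=(\mathbb E\theta)Z$ near that point, so its Hessian is
$$A^0+(\mathbb E\theta)\nabla^2Z+E_m.$$
The first two terms are common to these clients and have norm $\lesssim k^2+n^2/J$. The last has norm $\lesssim\sqrt{k/M}$. The at most $J$ remaining Hessians have norm $\lesssim n^2$. The modified stage therefore has
$$h\lesssim k^2+\frac{n^2}J+\frac{n^2J}M,\qquad t'\lesssim n^2\sqrt{\frac JM}.$$

**Scaling.** Choose $p$ and $s$ as in (15), and apply Proposition 6. The hypotheses imply $M\ge(\hat H/H)^2$. The client smoothness is $\lesssim c\hat H$, and the average smoothness is
$$\lesssim c\Big(\frac{\hat H}{p^2}+\frac{\hat H}J+\frac{\hat HJ}M\Big)\lesssim cH.$$
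The pointwise heterogeneity is
$$\lesssim c\hat H\sqrt{\frac{RJ}M}\lesssim c\sqrt{\frac{R\hat H^3}{HM}}\le c\tau.$$
For small $c$, the instance satisfies every requirement. As before, its error is $\gtrsim sB^2/R^2$, which is the second term of (4). ∎
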